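# On the Incompleteness of Optimization for Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification problems are usually solved by reduction to stochastic optimization: each example becomes a loss function, and a near-minimizer of the expected loss is decoded into a classifier. Known lower bounds for such reductions restrict the dimension or the geometry of the optimization problem. We ask whether, without any such restriction, every learnable problem reduces to some learnable optimization problem.

The answer is no. Two tight, distant clusters in the maximum norm can be classified perfectly from one labeled example. We prove that, however large the separation, this problem reduces to no learnable task in Vapnik's general setting of learning, convex or not. This remains true for randomized and adaptive reductions and for losses on tuples of examples. It also yields a total multiclass class with the same property.

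We then determine the cost of passing through optimization in two finite settings. Two Gaussians in $\mathbb R^n$ can be classified from one example, yet the best target with a square-root rate needs $\Theta(\sqrt n)$ examples. For partial classes of VC dimension $d$ on $N$ points, the worst-case cost is $\Theta(d\log(N/d))$ examples. All these lower bounds come from one principle: replacing a random distribution by its posterior mean barely increases the optimal value of a learnable task, and this step can be iterated.

## 1 Introduction

A notion of reduction brings with it the question of completeness: is there one family of solvable problems to which all the others reduce? In learning, the obvious candidate is loss minimization. Vapnik's general setting of learning [Vap98] was proposed as a common form for statistical problems, and its convex case, stochastic convex optimization (SCO), underlies much of practice.

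Chornomaz, Moran and Waknine [CMW25] made the question precise by defining reductions between learning tasks. They studied the dimension of an SCO task to which a class reduces, and showed that it may have to be exponential in the VC dimension. We let the dimension be arbitrary and require only that the target be learnable. Every total binary class of finite VC dimension then has a reduction. What remains are the problems outside classical VC theory: multiclass problems, and problems that are easy because of an assumption on the data.

Earlier work excludes particular kinds of targets. There are lower bounds for linear representations [BES02, BHKR26], for generalized linear methods [DLS14], and for convex programs solvable by statistical queries [FGV17]. Closest to our question, some learnable partial classes have no total extension of finite VC dimension [AHHM21], some learnable multiclass classes defeat proper learners [DS14] or local regularization [Hou26], and some margin-based classes have no learnable linear representation in a Banach space [ALMW26]. These results leave room for a cleverly chosen surrogate. A surrogate may have its own parameter space and decoder, it need not vanish on realizable data, and it may be learnable without uniform convergence [SSSS10].

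In this paper we rule out all surrogates at once. The counterexample is a simple problem that the nearest neighbor rule solves.

**Organization.** Section 2 states the results and Section 3 explains the ideas behind them. Section 4 gives examples concerning their scope, and Section 5 collects the facts we use. Sections 6–8 contain the proofs.

## 2 Main results

Sections 2.1 and 2.2 present the incompleteness theorem and its adaptive form. Section 2.3 gives quantitative versions, and Section 2.4 describes when reductions do exist.

### 2.1 Reductions to learnable optimization

> **Definition 1 (Optimization task).** An optimization task consists of sets $W$ and $Z$ and a loss $\ell_z:W\to[0,\infty)$ for each $z\in Z$. For a distribution $D$ on $Z$, let $L_D(w)=\mathbb E_{z\sim D}\ell_z(w)$ and $\mathrm{OPT}(D)=\inf_w L_D(w)$, which we assume is finite. A point $w$ is *$\alpha$-optimal* for $D$ if $L_D(w)\le \mathrm{OPT}(D)+\alpha$.
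>
> The task has *rate* $\varepsilon:\mathbb N\to[0,\infty]$ if for each $m$ there is a possibly randomized rule $A:Z^m\to W$ with
> $$\mathbb E_{S\sim D^m}L_D(A(S))\le \mathrm{OPT}(D)+\varepsilon(m)\quad\text{for every distribution }D\text{ on }Z.$$
> It is *learnable* if it has a rate tending to $0$.

This is the general setting of learning. The task is an SCO task if $W$ and the losses are convex. The losses need not be bounded.

A *classification problem* is a family $\mathcal P$ of distributions on $X\times\{\pm1\}$. We identify a total or partial concept class with its family of realizable distributions. The next definition is that of [CMW25], stated in terms of the classification error $\mathrm{err}_D$.

> **Definition 2 (Reduction).** An $(\alpha,\beta)$-reduction from $\mathcal P$ to an optimization task is a pair of maps $r_{\rm in}:X\times\{\pm1\}\to Z$ and $r_{\rm out}:W\to\{\pm1\}^X$ such that $\mathrm{err}_D(r_{\rm out}(w))\le\beta$ whenever $D\in\mathcal P$ and $w$ is $\alpha$-optimal for $r_{\rm in}(D)$. We say that $\mathcal P$ *reduces* to the task if such a pair exists for some $\alpha>0$ and $\beta<1/2$.

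For a metric space $X$ and $\rho>1$, the *two-cluster class* $C_\rho(X)$ consists of all partial concepts in which equally labeled points are at distance at most $1$ and oppositely labeled points are at distance at least $\rho$. This is a standard separation assumption in clustering; see [BBV08].

The class has VC dimension at most $1$. A single example $(x_0,y_0)$ gives zero error: predict $y_0$ within distance $1$ of $x_0$, and $-y_0$ elsewhere.

> **Theorem 1 (Optimization is not complete for learning).** For every $\rho>1$, the class $C_\rho(\ell_\infty)$ reduces to no learnable optimization task. In particular, it reduces to no learnable SCO task, in any dimension.

Example 4 turns this into a total multiclass class that is PAC learnable and has no reduction.

The theorem does not forbid writing a successful algorithm as an empirical minimization. It says that the success of the algorithm cannot be deduced from near-optimality in a learnable task.

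### 2.2 Optimization queries

Algorithms often solve several optimization problems in sequence, as in boosting, or use losses on several examples at a time, as in contrastive learning. The following model allows both.

> **Definition 3 (Optimization query).** A query of arity $b$, rate $\varepsilon$ and accuracy $\alpha$ consists of a task with rate $\varepsilon$ and a map $r_{\rm in}:(X\times\{\pm1\})^b\to Z$. An oracle for $D$ answers with any point that is $\alpha$-optimal for $r_{\rm in}(D^b)$.
>
> A randomized algorithm making adaptive queries *learns $\mathcal P$ with error $\beta$* if its output has expected error at most $\beta$ for every $D\in\mathcal P$ and every oracle for $D$.

A statistical query [Kea98] is the special case of a one-dimensional squared loss. A single optimization query can also learn a class of bounded VC dimension agnostically, or solve a bounded Lipschitz SCO problem in Hilbert space.

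> **Theorem 2 (One example vs. many queries).** Fix integers $L\ge3$ and $b,q\ge1$, numbers $\alpha>0$ and $\beta<1/2$, and a rate $\varepsilon$ tending to $0$. There is $n$ such that no algorithm learns $C_{L-1}(\{0,\dots,L\}^n)$, in the maximum norm, with error $\beta$ from $q$ queries of arity $b$, rate $\varepsilon$ and accuracy $\alpha$.

Theorem 1 follows by taking $b=q=1$ and $L\ge\rho+1$.

### 2.3 The cost of a reduction

In finite dimension reductions exist, and the question becomes how many examples their targets require.

Let $\mathcal G_{n,\Delta}$ be the family of Gaussian mixtures in which $y$ is a uniform sign and $x=y\mu+g$. Here $g$ is a standard Gaussian vector in $\mathbb R^n$, and $\Delta\le\|\mu\|_2\le2\Delta$.

> **Theorem 3 (Two Gaussians).** Let $n$ be sufficiently large and $4\le\Delta\le\sqrt n/4$.
>
> 1. From $m$ examples one can learn $\mathcal G_{n,\Delta}$ with expected error at most $2/\Delta^2+n/(m\Delta^4)$.
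> 2. If $\mathcal G_{n,\Delta}$ has an $(\alpha,1/4)$-reduction to a task with rate $\alpha\sqrt{V/m}$, then $V=\Omega(n/\Delta^2)$. Some SCO task attains $V=O(n/\Delta^2)$.
> 3. If it has an $(\alpha,1/4)$-reduction to a task with $\varepsilon(m)\le\alpha/(10k)$ for some integers $m,k\ge1$, then
> $$m\ge \frac{n}{64\Delta^2}\,\Delta^{-2/(2^k-1)}.$$

Part 1 is well known; see [SSTTM18]. At $\Delta=3n^{1/4}$ it shows that one example suffices, while part 2 gives $V=\Theta(\sqrt n)$.

Nagarajan and Kolter [NK19] showed that uniform convergence can fail to explain particular learning rules in high dimension. Theorem 3 applies to every surrogate and to every method of proving a distribution-free rate for it, including stability and online-to-batch conversion.

Next we consider arbitrary partial classes. Let $\mathrm{cost}(C)$ be the least $m$ such that, for some $\alpha>0$, the class $C$ has an $(\alpha,1/4)$-reduction to a task with $\varepsilon(m)\le\alpha/10$.

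> **Theorem 4 (Finite domains).** For $N\ge2d\ge2$, the maximum of $\mathrm{cost}(C)$ over partial classes of VC dimension at most $d$ on $N$ points is $\Theta(d\log(N/d))$. The upper bound is attained by SCO tasks.

These classes are learnable to constant error from $O(d)$ examples [AHHM21]. So the logarithmic factor of Occam's razor, which learning can avoid, is unavoidable for reductions to optimization.

### 2.4 When reductions exist

Theorem 1 holds for every constant separation. A separation that grows with the dimension, however slowly, changes the answer. Below, unions of classes are taken over disjoint domains, and a concept is undefined outside its own domain.

> **Theorem 5 (A threshold and a hierarchy).**
>
> 1. Let $\rho_n>1$. The class $\bigcup_n C_{\rho_n}(\{0,\dots,n\}^n)$, in the maximum norm, reduces to a learnable task if and only if $\rho_n\to\infty$. In that case the task can be taken convex.
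> 2. For every rate $\varepsilon$ tending to $0$, some class of VC dimension $1$ reduces to a learnable SCO task but to no task with rate $O(\varepsilon)$.

Thus no single learnable task captures all the classes that have reductions. Taking $\varepsilon(m)=1/\log(m+1)$ also shows that learnable SCO captures classes that reduce to no total VC class. Ruling out VC targets would therefore not have been enough for Theorem 1.

For norms with an unconditional basis, either a kernel machine works or no target does. Say that a Banach space *contains cubes* if for every $n$ it has a subspace $1.1$-isomorphic to $\ell_\infty^n$.

> **Theorem 6 (A dichotomy for norms).** Let $E$ be an infinite-dimensional Banach space with an unconditional basis and unit ball $B$. If $E$ does not contain cubes, then for all sufficiently large $\rho$ the class $C_\rho(\rho B)$ reduces to norm-bounded hinge loss minimization in Hilbert space. If $E$ contains cubes, then for no $\rho>1$ does it reduce to a learnable task.

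**Open questions.** For large $\rho$, Theorem 1 needs the target to be learnable to high accuracy: the construction in Section 8 gives $C_\rho(X)$ an $(\alpha,2\alpha)$-reduction to a task with rate $\log_\rho 2+o(1)$. For $\rho\le2$, the proof of Theorem 4 shows that, at error $1/4$, accuracy $\alpha/10$ is already unattainable. We do not know whether every $\rho$ has such a positive accuracy floor. We also do not know which Banach spaces without an unconditional basis admit reductions.

## 3 Proof overview

Let $D$ be a random distribution, and let $D'$ be its posterior mean given $m$ samples. The output of a learner has the same expected loss on $D$ as on $D'$. Hence $\mathbb E\,\mathrm{OPT}(D')\le\mathbb E\,\mathrm{OPT}(D)+\varepsilon(m)$. We call the passage from $D$ to $D'$ a *merge*. One merge is the usual Bayesian lower bound, and measuring information by a concave value function goes back to DeGroot [DeG62].

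The new step is to merge again. The distribution $D'$ need not belong to the classification problem, but the target must be learnable on it anyway. Suppose that a few merges turn the labels into pure noise. Then a minimizer for the noise is nearly optimal for a typical $D$, and no decoder can use it.

For Gaussians, each merge roughly squares the signal-to-noise ratio. For Theorem 4, two merges suffice in a space built from a symplectic form.

Large separations need more work, since the centers must be far apart and yet be forgotten. We use a product prior with doubly exponential tails, of the kind used by Andoni, Croitoru and Pătraşcu [ACP08] for nearest neighbor search. The values of the center are forgotten one level at a time. At each level, two merges with $m$ examples make the remaining information rare, and $k$ merges with $M$ examples erase it. The number $k$ depends on $m$ but not on $M$. This is what lets us handle arbitrarily slow rates.

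## 4 Examples

### 4.1 Examples concerning the assumptions

**Example 1 (Total binary classes).** A total class of finite VC dimension reduces to its own agnostic learning task, which is learnable by uniform convergence. So a counterexample must be partial, multiclass, or restricted in its distributions.

**Example 2 (Convexity costs nothing).** Replace $W$ by the finitely supported distributions on $W$, with averaged losses. This is an SCO task with the same optimal values and the same rate. An $(\alpha\eta)$-optimal mixture puts weight at least $1-\eta$ on $\alpha$-optimal points. With randomized hypotheses, an $(\alpha,\beta)$-reduction therefore becomes an $(\alpha\eta,\beta+\eta)$-reduction to SCO. Our lower bounds hold for randomized hypotheses as well.

**Example 3 (The target must be learnable in its own right).** Take $W=[-1,1]^X$ and $\ell_{(x,y)}(w)=|w(x)-y|/2$. Every class reduces to this SCO task. Solving the task on the image of the reduction is simply the original problem. This is why Definition 1, like the definition of SCO in [CMW25], quantifies over all distributions on $Z$.

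### 4.2 Further problems with no reduction

**Example 4 (A total multiclass class).** Let $X$ be the set of finitely supported integer sequences, with the maximum norm. Take the countably many concepts $c\in C_\rho(X)$ of finite support. Make each one total by giving it a new label, the name of $c$, outside its support.

If a name appears in the sample, the concept is known. Otherwise we use the one-example rule. If the named region has mass $p$, the expected error is at most $p(1-p)^m\le 1/m$, so the class is PAC learnable.

A reduction for this class would restrict to a reduction for the classes in Theorem 2 with $L\ge\rho+1$. Hence it reduces to no learnable task.

**Example 5 (Point clouds).** For every finite metric $\mathrm{dist}$, the metric $\sqrt{\mathrm{dist}}$ embeds with distortion arbitrarily close to $1$ into the $2$-Wasserstein space over $\mathbb R^3$ [ANN18]. Since Theorem 2 holds for every separation, Theorem 1 holds in that space too.

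## 5 Preliminaries

A partial concept is a map $c:X\to\{-1,+1,*\}$. A distribution is realizable by $c$ if $c(x)=y$ almost surely. We write $\mathrm{bayes}(D)=\inf_h\mathrm{err}_D(h)$, with the infimum over all hypotheses. We make the usual measurability assumptions. Among the lower bounds they matter only for Theorem 3, since all other hard distributions have finite support.

Suppose $r$ maps a set $Z'$ to $Z$, possibly at random. The *pullback* of a task has losses $\ell'_{z'}=\mathbb E\,\ell_{r(z')}$. It has the same rate, since a learner can apply $r$ to its sample. We may thus regard the target of a reduction as a task on labeled examples.

We use three known results.

* **One-inclusion prediction [AHHM21].** A partial class of VC dimension $d$ has a learning rule, depending only on the set of examples seen, with expected error at most $d/(m+1)$ on realizable distributions.
* **Witt's theorem** (see [Tay92]). In a finite-dimensional space with a nondegenerate alternating form, every form-preserving linear bijection between two subspaces extends to an isometry of the whole space.
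* **Odell–Schlumprecht [OS94].** If an infinite-dimensional Banach space has an unconditional basis and does not contain cubes, then its unit ball is uniformly homeomorphic to the unit ball of $\ell_2$.

## 6 Proof of the incompleteness theorem

### 6.1 Merging

A *prior* is the law of a random distribution.

**Definition 4 (Merge).** We write $\pi\to_m\pi'$ if there are jointly distributed $D,S,Y$ such that:

* $D\sim\pi$, and given $D$ the sample $S$ has law $D^m$;
* $S$ is a function of $Y$;
* the distribution $\mathbb E[D\mid Y]$ has law $\pi'$.

So $Y$ consists of the sample and any further information that we choose to reveal. A merge preserves the mean of the prior. We use two closure rules.

* **Mixtures.** If $\pi_i\to_m\pi_i'$ for every $i$, then $\sum p_i\pi_i\to_m\sum p_i\pi'_i$, by including $i$ in $Y$. Also $\pi\to_m\pi$, by including $D$ in $Y$. Hence we may merge one component of a mixture and leave the rest unchanged.
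* **Products.** If $\pi\to_m\pi'$, then the law of $D_1\otimes\dots\otimes D_n$ with independent $D_i\sim\pi$ merges, with $m$ examples, to the corresponding law for $\pi'$. Indeed, use independent copies $(D_i,S_i,Y_i)$. The $S_i$ together form $m$ samples from the product, and the $D_i$ remain independent given all the $Y_i$.

**Lemma 5 (Merging lemma).** Consider a task with rate $\varepsilon$ and priors $\pi_0\to_{m_1}\pi_1\to_{m_2}\cdots\to_{m_k}\pi_k$ over distributions on $Z$. Put $c=\sum_t\varepsilon(m_t)$.

(a) Suppose $\pi_k$ gives probability at least $1-\delta$ to one distribution $D^*$, and $w^*$ is $\delta$-optimal for $D^*$. Then
$$\Pr_{D\sim\pi_0}[w^*\text{ is not $\alpha$-optimal for }D]\le\delta+\frac{c+\delta}{\alpha}.$$

(b) Suppose the task is the pullback of the target of an $(\alpha,\beta)$-reduction from $\mathcal P$. Then
$$\mathbb E_{D\sim\pi_k}\mathrm{bayes}(D)\le\beta+\Pr_{D\sim\pi_0}[D\notin\mathcal P]+\frac c\alpha .$$

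*Proof.* Join the merges into a Markov chain $D_0,Y_1,D_1,\dots,Y_k,D_k$, where $D_t=\mathbb E[D_{t-1}\mid Y_t]$. By the Markov property and induction, $\mathbb E[D_0\mid Y_t]=D_t$.

Let $w_t$ be the output of the learner on the sample in the $t$-th merge. It is a function of $Y_t$ and independent coins. Since $L_D(w)$ is linear in $D$,
$$\mathbb E\,\mathrm{OPT}(D_t)\le\mathbb E\,L_{D_t}(w_t)=\mathbb E\,L_{D_{t-1}}(w_t)\le\mathbb E\,\mathrm{OPT}(D_{t-1})+\varepsilon(m_t).\tag{1}$$
The function $\mathrm{OPT}$ is an infimum of linear functions, so $\mathbb E\,\mathrm{OPT}(D_0)\le\mathrm{OPT}(\mathbb E D_0)<\infty$.

(a) For the same reason, $\mathrm{OPT}(D_k)-\mathbb E[\mathrm{OPT}(D_0)\mid D_k]$ is nonnegative. By (1), its expectation is at most $c$. As $\mathbb E[D_0\mid D_k]=D_k$, it follows that
$$\mathbb E\big[(L_{D_0}(w^*)-\mathrm{OPT}(D_0))\,\mathbf 1[D_k=D^*]\big]\le c+\delta.$$
Now apply Markov's inequality.

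(b) By (1), $\mathbb E\,L_{D_0}(w_k)=\mathbb E\,L_{D_k}(w_k)\le\mathbb E\,\mathrm{OPT}(D_0)+c$. So $w_k$ is $\alpha$-optimal for $D_0$ except with probability at most $c/\alpha$. For $h=r_{\rm out}(w_k)$, this bounds $\mathbb E\,\mathrm{err}_{D_0}(h)$ by the right-hand side of (b). On the other hand, $\mathbb E\,\mathrm{err}_{D_0}(h)=\mathbb E\,\mathrm{err}_{D_k}(h)\ge\mathbb E\,\mathrm{bayes}(D_k)$. ∎

### 6.2 Forgetting a rare alternative

**Lemma 6.** Let $P,Q$ be distributions on a finite set, let $\sigma$ be a point with $P(\sigma)>0$, and let $0<\eta\le1/2$. Let $m,M,k$ be positive integers, and suppose
$$\frac{2\eta}{P(\sigma)^m}+\frac{m(1-Q(\sigma))}{\eta^m}\le\lambda\le1 .$$
Start from the prior that equals $Q$ with probability $\eta$ and $P$ otherwise. Two merges with $m$ examples, followed by $k$ merges with $M$ examples, lead to a prior that gives probability at least $1-(M\lambda)^k$ to the mean $(1-\eta)P+\eta Q$.

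*Proof.* Every distribution below has the form $(1-t)P+tQ$, and we follow the random coefficient $t$. Its mean is always $\eta$. Initially it is $t_0\in\{0,1\}$.

*First merge.* Reveal the sample $S$. Reveal $t_0$ as well, unless $S=(\sigma,\dots,\sigma)$. Let $t_1$ be the posterior mean of $t_0$, and let $F$ be the event that $t_0$ is revealed and equals $1$. Then $\Pr[F]\le m(1-Q(\sigma))$, and $t_1=1$ on $F$. Outside $F$, Bayes' rule gives
$$t_1\le\frac{\eta}{(1-\eta)P(\sigma)^m}\le\frac{2\eta}{P(\sigma)^m}.$$

*Second merge.* Draw $m$ samples $S'$ from $(1-t_1)P+t_1Q$ and reveal only $S'$. For every tuple $v$, Jensen's inequality gives
$$\Pr[S'=v]\ge\mathbb E[t_1^m]\,Q^m(v)\ge\eta^mQ^m(v).$$
Also $\Pr[F\text{ and }S'=v]=\Pr[F]\,Q^m(v)$. Hence $\Pr[F\mid S']\le\Pr[F]/\eta^m$. So $t_2=\mathbb E[t_1\mid S']$ is always at most $\lambda$. Call the resulting prior $\chi$.

*Erasure.* Every $D$ in the support of $\chi$ can be written as $(1-\lambda)P+\lambda R_D$ for a distribution $R_D$. Generate each of $M$ samples by tossing a coin of bias $\lambda$, and drawing from $R_D$ on heads and from $P$ on tails. Reveal the coins and the sample, and reveal $D$ if some coin is heads.

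The coins are independent of $D$. If all are tails, then so is the sample, and the posterior mean is $(1-\eta)P+\eta Q$. Thus $\chi$ merges to a mixture of the point mass at this mean and of $\chi$ itself, the latter with weight at most $M\lambda$. Apply this step $k$ times to the remaining copy of $\chi$. ∎

### 6.3 Proof of Theorem 2

**Theorem 2 (abridged).** For suitable $n$, no algorithm learns $C_{L-1}(\{0,\dots,L\}^n)$ with error $\beta$ from $q$ queries of arity $b$, rate $\varepsilon$ and accuracy $\alpha$.

*Proof.* Choose $\delta>0$ with
$$\delta+q(\delta+3\delta/\alpha)<1/2-\beta,$$
and then $m$ with $2L\varepsilon(m)\le\delta$.

*Parameters.* Let $u\in(0,1/2)$ be a small number, to be fixed last. Set $\theta_0=u$ and
$$\eta_j=u\,\theta_j^{bm}\quad(0\le j<L),\qquad\theta_{j+1}=u\,\eta_j^{m}\quad(0\le j<L-1),\qquad\theta_L=0 .$$
Then $p=\eta_0\eta_1\cdots\eta_{L-1}$ equals $u^a$, where the integer $a$ depends only on $L,b,m$. Put $k=a+1$, and choose $M$ with $Lk\,\varepsilon(M)\le\delta$. Let
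$$\lambda=(2+m(b+1))u,\qquad n=\lceil(2/p)\ln(1/\delta)\rceil,\qquad f=(M\lambda)^k .$$
As $u\to0$, we have $n=O(u^{-a})$ and $f=O(u^{a+1})$. Fix $u$ so small that $\lambda\le1$ and $2nLf\le\delta$.

*The hard distributions.* Let a random *level* $J\in\{0,\dots,L\}$ satisfy $\Pr[J\ge j+1\mid J\ge j]=\eta_j$. A *noisy copy* of $j$ equals $j+1$ with probability $\theta_j$, and $j$ otherwise.

Draw two centers $s=(s^+,s^-)\in\{0,\dots,L\}^{2n}$ whose coordinates are independent levels. In the distribution $D_s$, the label $y$ is uniform and $x$ consists of independent noisy copies of the coordinates of $s^y$.

Equally labeled points of $D_s$ are at distance at most $1$. If $s_i^+=L$ and $s_i^-=0$ for some $i$, then oppositely labeled points are at distance at least $L-1$. Each $i$ has this property independently, with probability at least $p/2$. So $D_s$ is realizable with probability at least $1-\delta$.

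By the symmetry between the two centers, every fixed hypothesis $h$ satisfies
$$\mathbb E_s\,\mathrm{err}_{D_s}(h)=1/2.\tag2$$

*Merging one coordinate.* Let $K_j$ be the law of $b$ independent noisy copies of $j$. It is a distribution on $\Sigma=\{0,\dots,L\}^b$. Put $\nu_j=\mathbb E[K_J\mid J\ge j]$, so that
$$\nu_j=(1-\eta_j)K_j+\eta_j\nu_{j+1}\qquad(j<L).$$
Let $\chi_j$ be the law of the random distribution that equals $K_J$ if $J<j$, and $\nu_j$ if $J\ge j$. Then $\chi_L$ is the law of $K_J$, and $\chi_0$ is the point mass at $\nu_0$.

The component of $\chi_{j+1}$ on which $J\ge j$ is the prior of Lemma 6, with $P=K_j$, $Q=\nu_{j+1}$ and $\eta=\eta_j$. Take $\sigma=(j+1,\dots,j+1)$. Then $P(\sigma)=\theta_j^b$. If $j+1=L$ then $Q(\sigma)=1$. Otherwise
$$1-Q(\sigma)\le\eta_{j+1}+b\theta_{j+1}\le(b+1)u\,\eta_j^m.$$
So the lemma applies with our $\lambda$. It takes $\chi_{j+1}$ to a mixture in which $\chi_j$ has weight $1-f$.

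We continue with that component, for $j=L-1,\dots,0$. After $2L$ merges with $m$ examples and $Lk$ merges with $M$ examples, the prior gives probability at least $1-Lf$ to $\nu_0$.

*Merging all coordinates.* Let $K_s$ be the product of the $2n$ distributions $K_{s_i^y}$. By the product rule, the same sequence of merges takes the law of $K_s$ to a prior that gives probability at least $1-2nLf\ge1-\delta$ to $\nu_0^{\otimes2n}$. The total cost is
$$c=2L\varepsilon(m)+Lk\varepsilon(M)\le2\delta.$$

*Answering the queries.* An element of $\Sigma^{2n}$ is a list of $b$ pairs $(x^+,x^-)$. For each pair, toss a label $y$ and keep $(x^y,y)$. This random map sends $K_s$ to $D_s^b$. So every query pulls back to a task on $\Sigma^{2n}$ with rate $\varepsilon$.

Give each query a *default answer*, namely a point that is $\delta$-optimal for $\nu_0^{\otimes 2n}$ in the pulled-back task. It does not depend on $s$. By Lemma 5(a), it is a valid answer for $D_s$ except with probability at most $\delta+3\delta/\alpha$ over $s$.

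Run the algorithm on the default answers. Its queries and its output $h$ are independent of $s$. Let $G$ be the event that $D_s$ is realizable and all these answers are valid for it. By the union bound, $\Pr[\text{not }G]<1/2-\beta$.

Consider the oracle for $D_s$ that returns the default answer whenever it is valid. On $G$, the run against this oracle also outputs $h$. If the algorithm learned with error $\beta$, then (2) would give
$$\beta\ge\mathbb E[\mathrm{err}_{D_s}(h)\mathbf 1_G]\ge 1/2-\Pr[\text{not }G]>\beta,$$
a contradiction. ∎

## 7 Proofs for the cost of a reduction

### 7.1 Proof of Theorem 3

*Part 1.* Let $\hat\mu$ be the average of the vectors $y_ix_i$, and predict $\mathrm{sign}\langle\hat\mu,x\rangle$. For a fresh example, $y\langle\hat\mu,x\rangle$ has mean $\|\mu\|^2$ and variance $\|\mu\|^2(1+1/m)+n/m$. Apply Chebyshev's inequality.

*The lower bounds.* For $\sigma\ge1$, let $\pi(\tau,\sigma)$ be the following prior. First $\mu\sim N(0,\tau I)$. Then $y$ is uniform and, independently, $yx\sim N(\mu,\sigma^2I)$.

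Given $m$ examples, the posterior of $\mu$ is Gaussian with a nonrandom covariance $vI$. Its mean has law $N(0,\tau'I)$, where
$$\tau'=\frac{m\tau^2}{\sigma^2+m\tau}\le m\tau^2 .$$
Hence $\pi(\tau,\sigma)\to_m\pi(\tau',\sqrt{\sigma^2+v})$.

Start from $\tau_0=2\Delta^2/n$ and $\sigma=1$. By Chebyshev's inequality for $\|\mu\|^2$, the distribution lies outside $\mathcal G_{n,\Delta}$ with probability at most $8/n\le0.01$.

Under $\pi(\tau,\sigma)$, the expected Bayes error is at least
$$\frac12-\frac{\mathbb E\|\mu\|}{\sqrt{2\pi}}\ge\frac12-0.4\sqrt{n\tau}.$$
This is at least $0.4$ when $n\tau\le1/16$. Since $0.4>0.25+0.01+0.1$, Lemma 5(b) shows that no sequence of these merges with cost at most $\alpha/10$ reaches $n\tau\le1/16$.

For part 3, perform $k$ merges with $m$ examples. Then $m\tau_k\le(m\tau_0)^{2^k}$, so
$$1/16<n\tau_k\le2\Delta^2(m\tau_0)^{2^k-1}.$$
Rearranging gives the claim.

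For part 2, let $m_0=\lceil400V\rceil$ and use $m_j=4^jm_0$ examples in step $j=0,1,\dots$. Any number of steps costs at most $\alpha/10$. If $m_0\tau_0\le1/4$, induction gives $m_j\tau_j\le1/4$ and $\tau_{j+1}\le\tau_j/4$. Then $\tau_j\to0$, which we have excluded. Hence $m_0>n/(8\Delta^2)\ge2$, and $V=\Omega(n/\Delta^2)$.

*The upper bound.* Map $(x,y)$ to $z=yx\,\mathbf 1[\|x\|\le2\sqrt n]$. Let $W$ be the unit ball, $Z$ the ball of radius $2\sqrt n$, and $\ell_z(w)=2\sqrt n-\langle w,z\rangle$. Empirical minimization has rate $4\sqrt{n/m}$.

Since $\|\mu\|\le\sqrt n/2$, Gaussian concentration gives $\|\mathbb Ez-\mu\|\le1$ for large $n$. With $\alpha=\Delta/4$, every $\alpha$-optimal $w$ has $\langle w,\mu\rangle\ge3\Delta/4-2\ge1$. So $\mathrm{sign}\langle w,x\rangle$ has error less than $1/4$. Here $V=256n/\Delta^2$. ∎

### 7.2 Proof of Theorem 4

**Lemma 7.** For $n\ge24$ there is a metric space $X$ with $4^{n-1}$ points and a prior on distributions realizable by $C_2(X)$ with the following property. Two merges with $m=\lfloor n/2\rfloor$ examples lead to a prior with expected Bayes error at least $0.49$.

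*Proof.* Let $\omega$ be a nondegenerate alternating form on $\mathbb F_2^{2n}$. Fix $e\ne0$, and let $Z=\{z:\omega(z,e)=1\}$. Let $X$ contain one representative of each pair $\{z,z+e\}\subseteq Z$. Identify the example $(x,+1)$ with $x$, and the example $(x,-1)$ with $x+e$.

Put distinct $x,x'\in X$ at distance $1$ if $\omega(x,x')=0$, and at distance $2$ otherwise. Flipping one label changes $\omega$ by $1$. So every set of pairwise orthogonal elements of $Z$ is a concept of $C_2(X)$.

Call a tuple in $Z$ *free* if its entries, together with $e$, are linearly independent. A pairwise orthogonal tuple is free as soon as it is linearly independent, because $e$ is not orthogonal to its entries. Let $\Gamma$ be the group of isometries fixing $e$. By Witt's theorem, $\Gamma$ is transitive on the free tuples with any given Gram matrix.

Let $U$ be a uniformly random $n$-dimensional subspace that meets $Z$ and on which $\omega$ vanishes. Let $D_0$ be uniform on $U\cap Z$, a set of size $2^{n-1}$. Define
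$$S\sim D_0^m,\qquad D_1=\mathbb E[D_0\mid S],\qquad T\sim D_1^m,\qquad D_2=\mathbb E[D_1\mid T].$$
Then $\mathbb E\,\mathrm{bayes}(D_2)$ is the least error with which the label of a fresh example from $D_1$ can be predicted from its point and from $T$. So it suffices to show that $m+1$ samples from the random $D_1$ are within total variation distance $0.01$ of $m+1$ independent uniform elements of $Z$.

The tuple $S$ is free except with probability at most $2^{m-n}$. If it is free, $D_1$ gives mass $2^{m-n}$ to the span of $S$. By Witt's theorem, $D_1$ is uniform on the rest of $S^\perp\cap Z$. Hence $D_1$ is within distance $2^{m-n}$ of the uniform distribution on $S^\perp\cap Z$.

At a cost of $(m+2)2^{m-n}$ in total variation, we may therefore consider the following experiment. The tuple $S$ is a uniformly random free orthogonal $m$-tuple, and $z_1,\dots,z_{m+1}$ are independent and uniform in $S^\perp\cap Z$.

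This set is an affine space of size $2^{2n-m-1}$. As long as $(S,z_1,\dots,z_{i-1})$ is free, the vector $(\omega(z_i,z_j))_{j<i}$ is uniform, and $z_i$ destroys freeness with probability at most $2^{m+i}/2^{2n-m-1}$. We can thus couple $(z_i)$ with a uniformly random alternating matrix so that, except with probability $2^{3m+3-2n}$, the tuple is free and has that Gram matrix.

The same holds for independent uniform elements of $Z$, by the same argument with $S$ empty. Both laws on $Z^{m+1}$ are $\Gamma$-invariant. Their distance therefore equals the distance between the induced laws on orbits, which is at most $2^{3m+4-2n}$. In total, the distance is at most
$$(m+2)2^{m-n}+2^{3m+4-2n}\le(n/2+18)\,2^{-n/2}<0.01 .\qquad∎$$

**Theorem 4 (abridged).** The largest cost of a partial class of VC dimension at most $d$ on $N\ge 2d$ points is $\Theta(d\log(N/d))$.

*Proof of the lower bound.* Suppose first that $N/d\ge4^{23}$. Let $n$ be the largest integer with $d\,4^{n-1}\le N$, and put $m_0=\lfloor n/2\rfloor$. Take $d$ disjoint copies of the space in Lemma 7. A concept of $C$ chooses a two-cluster concept on each copy and is undefined elsewhere. So $C$ has VC dimension $d$.

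Let $D_0$ be the uniform mixture of $d$ independent distributions from the lemma, one on each copy. Suppose that $m=\mathrm{cost}(C)\le dm_0/100$.

We merge with $m$ examples as follows. First choose and reveal the copy from which each example comes. Call a copy *exposed* if it is chosen more than $m_0$ times. For an exposed copy, reveal its distribution and its examples. For every other copy, reveal exactly $m_0$ examples, including those in the sample. By Markov's inequality, each copy is exposed with probability at most $0.01$, independently of the distributions.

Perform this merge twice, the second time separately for each possible set of previously exposed copies. With probability at least $0.98$, a given copy is never exposed and undergoes exactly the merges of Lemma 7. So the final expected Bayes error is at least $0.98\cdot0.49>0.48$.

Lemma 5(b) bounds the same quantity by $1/4+2/10$, a contradiction. Thus $\mathrm{cost}(C)>dm_0/100=\Omega(d\log(N/d))$.

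If $N/d<4^{23}$, take all total functions on $d$ points. A reduction of cost $m$ gives a learner with expected error at most $1/4+1/10$. For a uniformly random concept and the uniform marginal, every learner has expected error at least $(1-m/d)/2$. So $m\ge0.3d$.

*Proof of the upper bound.* Let $H$ be the set of outputs of the one-inclusion rule on realizable sets of at most $16d$ examples. Then $\log|H|=O(d\log(N/d))$, and every realizable distribution has a hypothesis in $H$ with error at most $1/16$.

Let $W$ be the simplex over $H$, with the averaged $0/1$ loss. Take $\alpha=1/16$ and decode by weighted majority. An $\alpha$-optimal point has loss at most $1/8$, so its majority vote has error at most $1/4$. Empirical minimization reaches expected excess loss $\alpha/10$ from $O(\log|H|+1)$ examples. ∎

## 8 Proofs of Theorems 5 and 6

**Lemma 8.** Let $X_1,X_2,\dots$ be finite metric spaces, and let $\rho_j>1$ tend to infinity. There is a learnable SCO task to which $\bigcup_jC_{\rho_j}(X_j)$ has an $(\alpha,2\alpha)$-reduction for every $\alpha>0$.

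*Proof.* Let $g_j(t)$ be $\log_{\rho_j}t$ clipped to $[0,1]$. For $v\in X_j$ and $\tau\in[0,1]$, define
$$f_{v,\tau}(x)=\max\{\tau,\,g_j(\mathrm{dist}(x,v))\}\quad\text{for }x\in X_j,$$
and $f_{v,\tau}(x)=1$ elsewhere. Let $W$ be the convex hull of these functions, with the linear losses $\ell_{(x,+1)}(f)=f(x)$ and $\ell_{(x,-1)}(f)=1-f(x)$.

Decode $f$ by predicting $+1$ exactly where $f<1/2$. The error is at most twice the loss. On a realizable distribution the optimal loss is $0$: use $f_{v,0}$ for a positive point $v$ of the concept, or the constant $1$ if there is none. So this is an $(\alpha,2\alpha)$-reduction.

It remains to prove learnability. By linearity, it suffices to compete with the functions $f_{v,\tau}$. Fix $\delta>0$ with $1/\delta$ an integer. Call $j$ *small* if $\log_{\rho_j}2>\delta$; there are finitely many small indices.

Draw $m$ examples. List all $f_{v,\tau}$ for which $\tau$ is a multiple of $\delta$ and $v$ is either a sample point or a point of some $X_j$ with $j$ small. The list has $O_\delta(m)$ members and includes the constant $1$.

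Consider any $f_{v,\tau}$ with $v\in X_j$. If $j$ is small, some listed function is within $\delta$ of it everywhere. Otherwise, let $v'$ be the sample point in $X_j$ closest to $v$, and put $t=\mathrm{dist}(v,v')$. For $x\in X_j$ with $\mathrm{dist}(x,v)\ge t$, the triangle inequality gives
$$\tfrac12\,\mathrm{dist}(x,v)\le\max\{t,\mathrm{dist}(x,v')\}\le2\,\mathrm{dist}(x,v).$$
Let $\tau'$ be $\max\{\tau,g_j(t)\}$ rounded to a multiple of $\delta$. Then $f_{v',\tau'}$ is within $2\delta$ of $f_{v,\tau}$ at all these points and outside $X_j$. If the sample misses $X_j$, use the constant $1$ instead.

The only exceptional points are those of $X_j$ that are strictly closer to $v$ than every sample point in $X_j$. By symmetry, a fresh point is exceptional with probability at most $1/(m+1)$. So the best listed function has expected excess loss at most $2\delta+1/(m+1)$.

Choosing from the list with $m$ further examples adds $O_\delta(\sqrt{\log m/m})$. These bounds hold for every distribution, and $\delta$ was arbitrary. ∎

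For a single metric space, finite or not, the same argument with sample points alone gives the rate $\log_\rho2+o(1)$ mentioned in Section 2.4.

*Proof of Theorem 5.* For part 1, if $\rho_n\to\infty$ we apply Lemma 8. Otherwise there is an integer $L\ge3$ with $\rho_n\le L-1$ for infinitely many $n$. The class then contains a copy of $C_{L-1}(\{0,\dots,L\}^{n'})$ for every $n'$, and Theorem 2 excludes a reduction.

For part 2, let $\varepsilon_j(m)=\infty$ for $m<j$, and $\varepsilon_j(m)=j\varepsilon(m)$ otherwise. For each $j\ge3$, let $X_j$ be the space given by Theorem 2 for
$$L=j,\qquad b=q=1,\qquad\alpha=1/j,\qquad\beta=1/2-1/j$$
and rate $\varepsilon_j$. By Lemma 8, the class $\bigcup_jC_{j-1}(X_j)$ reduces to a learnable SCO task.

A task with rate $O(\varepsilon)$ has rate $\varepsilon_j$ for all large $j$. A reduction to such a task would therefore contradict the choice of $X_j$ for large $j$. ∎

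*Proof of Theorem 6.* Suppose $E$ does not contain cubes. Let $\varphi$ be the Odell–Schlumprecht homeomorphism from $B$ to the unit ball of $\ell_2$, and use the feature map $x\mapsto\varphi(x/\rho)$.

Uniform continuity of $\varphi^{-1}$ gives $\gamma\in(0,1)$, independent of $\rho$, such that oppositely labeled features are at distance at least $4\gamma$. For large $\rho$, uniform continuity of $\varphi$ puts equally labeled features within distance $\gamma$.

The hyperplane bisecting one positive and one negative feature then has margin $\gamma$. A concept with only one label is represented by a constant. So the hinge loss can be made zero with weight vector and bias bounded by $1/\gamma$. The hinge loss bounds the classification error, and its minimization over this set is learnable [SSSS10].

Now suppose $E$ contains cubes. For each $n$, take a linear map $T:\mathbb R^n\to E$ with $\|v\|_\infty/1.1\le\|Tv\|\le\|v\|_\infty$. Fix an integer $L\ge\max\{3,2\rho\}$, and map
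$$x\in\{0,\dots,L\}^n\quad\text{to}\quad\frac{2\rho}{L}\,T\Big(x-\frac L2\mathbf 1\Big)\in\rho B .$$
Distances at most $1$ remain at most $1$, and distances at least $L-1$ become at least $\rho$. A reduction for $C_\rho(\rho B)$ would thus give one for $C_{L-1}(\{0,\dots,L\}^n)$ for every $n$, with the same target and parameters. This contradicts Theorem 2. ∎

## References

[ACP08] A. Andoni, D. Croitoru, M. Pătraşcu. Hardness of nearest neighbor under L-infinity. *FOCS*, 2008.

[AHHM21] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

[ALMW26] Y. Ashlagi, R. Livni, S. Moran, T. Waknine. Margin in abstract spaces. Preprint, 2026.

[ANN18] A. Andoni, A. Naor, O. Neiman. Snowflake universality of Wasserstein spaces. *Ann. Sci. Éc. Norm. Supér.* 51, 2018.

[BBV08] M.-F. Balcan, A. Blum, S. Vempala. A discriminative framework for clustering via similarity functions. *STOC*, 2008.

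[BES02] S. Ben-David, N. Eiron, H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR* 3, 2002.

[BHKR26] R. Bindua, H. Hatami, H. Karimi, R. Robere. Lower bounds for approximate sign rank. arXiv:2605.01038, 2026.

[CMW25] B. Chornomaz, S. Moran, T. Waknine. On reductions and representations of learning problems in Euclidean spaces. *STOC*, 2025. arXiv:2411.10784.

[DeG62] M. H. DeGroot. Uncertainty, information, and sequential experiments. *Ann. Math. Statist.* 33, 1962.

[DLS14] A. Daniely, N. Linial, S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. *COLT*, 2014.

[DS14] A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

[FGV17] V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.

[Hou26] E. Hou. Local regularization does not characterize multiclass PAC learnability. arXiv:2607.23449, 2026.

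[Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM* 45, 1998.

[NK19] V. Nagarajan, J. Z. Kolter. Uniform convergence may be unable to explain generalization in deep learning. *NeurIPS*, 2019.

[OS94] E. Odell, Th. Schlumprecht. The distortion problem. *Acta Math.* 173, 1994.

[SSSS10] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. *JMLR* 11, 2010.

[SSTTM18] L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, A. Mądry. Adversarially robust generalization requires more data. *NeurIPS*, 2018.

[Tay92] D. E. Taylor. *The Geometry of the Classical Groups*. Heldermann, 1992.

[Vap98] V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.
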